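# Gene Regulatory Network Inference under Sustained Selection: Single-Gene Perturbations Identify Feedback, Fitness and the Latent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Two genes can be dependent because one regulates the other, because a latent factor drives both, or because they jointly decide which cells survive. Existing methods separate these explanations up to equivalence classes, mostly by treating selection as a single filter. In a growing culture, selection acts continuously and cell states are inherited. We model this with finite-state stochastic networks that allow feedback, heritable latent variables and selection on latent variables. In such networks selection generically destroys every invariance that perturbation tests look for, yet it makes the model itself identifiable. For every graph satisfying two reachability conditions, and almost every parameter value, growth rates and steady-state snapshots at finitely many doses of single-gene perturbations determine all regulatory edges, confounded pairs and selection pairs. They also determine the latent variables upstream of the genes, their wiring and all their rates. When every latent variable is upstream of a gene, the whole fitness function is determined too. Uniqueness holds among all regular models, a class that is generic on these graphs, with no bound on the number of latent variables. Without selection, identifiability can fail generically.

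## 1 Introduction

Gene regulatory network inference (GRNI) has to decide which dependencies between genes are regulatory. Latent confounders, such as non-coding RNAs, are one competing explanation. Luo et al. [1] drew attention to another: cells in different expression states survive and proliferate at different rates. Their algorithm GISL detects selection from the symmetry of perturbation responses. Its output is an equivalence class, in which selection is not separated from selection combined with regulation. Later work refined these classes [2, 3]. All three papers use an acyclic model that passes once through a filter.

Proliferation acts in every generation, and it acts on inherited states. A perturbation therefore changes which latent states multiply, so it shifts even the confounders upstream of its target. Dai et al. [4] showed that repeated selection turns the ancestors of fitness into a clique, as far as conditional independence can tell. Snapshots are also known to confuse motion between states with differential growth [5, 6].

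Can regulation, confounding and selection still be distinguished when selection never stops? We show that they can, and that the latent network can be recovered along with them. No time courses, lineage records or double perturbations are needed.

The information lies in the *dose response*. The growth rate of a perturbed population is the leading eigenvalue of a matrix that depends linearly on the dose. Without selection, this eigenvalue is constant. With selection, it lies on an irreducible algebraic curve whose other branches are all the remaining eigenvalues. The steady states then determine the transient modes, including those of unmeasured variables.

We make three contributions.

1. We prove that single-gene dose responses identify a regular network, its latent ancestors and its selection structure (Theorem 3.6).
2. We determine exactly which graphs carry regular models, and show that on these graphs almost all parameters are regular (Theorem 3.4). The main step shows that the eigenvalues have full symmetric monodromy.
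3. We show that invariance tests cannot distinguish these graphs (Proposition 3.5), and that removing selection can destroy identifiability (Proposition 4.1).

## 2 Preliminaries

### 2.1 Causal formulation of a proliferating network and its perturbations

Let $\mathcal G$ be a directed graph on a nonempty set of observed genes $\mathcal X$, latent variables $\mathcal L$ and selection vertices $\mathcal S$. Cycles are allowed and self-loops are not. Each selection vertex has a parent and has no children. As in [1], two genes form a *confounded pair* if they share a latent parent, and a *selection pair* if they share a child in $\mathcal S$.

Each *variable* $v\in V=\mathcal X\cup\mathcal L$ has a finite set $\Omega_v$ of $m_v\ge2$ levels. A cell state is $\omega\in\Omega=\prod_v\Omega_v$, and $N=|\Omega|$. Write $\mathcal F_U$ for the complex functions of $\omega_U$, and $\mathcal F=\mathcal F_V$. Functions are column vectors and distributions are row vectors.

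Variable $v$ jumps from level $a$ to level $b\neq a$ at an arbitrary rate $c_v(a,b\mid\omega_{\mathrm{pa}(v)})>0$. This is a continuous-time Bayesian network [7]. Daughter cells inherit their mother's state. The division rate minus the death rate is the *fitness*
$$g(\omega)=\sum_{S\in\mathcal S}g_S(\omega_{\mathrm{pa}(S)}),$$
where the $g_S$ are arbitrary real functions. As in mutation–selection models [8], expected cell numbers satisfy $\dot n=nA$, with
$$(A\phi)(\omega)=\sum_{v\in V}\sum_{b\ne\omega_v}c_v(\omega_v,b\mid\omega_{\mathrm{pa}(v)})\big[\phi(\omega^{v\leftarrow b})-\phi(\omega)\big]+g(\omega)\phi(\omega).\tag{1}$$
Here $\omega^{v\leftarrow b}$ is $\omega$ with coordinate $v$ set to $b$. Note that $A\mathbf 1=g$.

**Perturbations.** Put $(R_{va}\phi)(\omega)=\phi(\omega^{v\leftarrow a})$ and $\Pi_{va}=I-R_{va}$. Both are projections. Perturbation $(i,a)$ at dose $\theta\ge0$ resets gene $i$ to level $a$ at rate $\eta_{ia}\theta$, where the efficiency $\eta_{ia}>0$ is an unknown model parameter. It replaces $A$ by
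$$A-\eta_{ia}\theta\,\Pi_{ia}.$$
For a binary gene the two perturbations are knockdown and knockup. Graded doses are an idealization of titrated CRISPR screens [9].

**Data.** By the Perron–Frobenius theorem, the perturbed matrix has a simple real eigenvalue $\lambda(\theta)$ of largest real part. Its left eigenvector $p_\theta$ is positive, and we normalize it by $p_\theta\mathbf 1=1$. These are the long-run growth rate and composition of the population.

For each gene $i$, fix a readout set $O_i$ with $i\in O_i\subseteq\mathcal X$. The default is $O_i=\mathcal X$. The *data* of perturbation $(i,a)$ at dose $\theta$ are $\lambda(\theta)$ and the marginal of $p_\theta$ on $O_i$. We use all perturbations $(i,a)$ with $i\in\mathcal X$ and $a\in\Omega_i$, and treat the data as exact.

### 2.2 Understanding sustained selection

**Example 1.** One binary gene switches on at rate $\alpha$ and off at rate $\beta$. Its fitness is $s$ when on and $0$ when off. Under knockdown with unit efficiency,
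$$\lambda^2+(\alpha+\beta+\theta-s)\lambda-\alpha s=0.$$
If $s=0$, this curve splits into two lines. The observed line $\lambda=0$ says nothing about the other one. If $s\ne0$, the curve is a hyperbola. Any observed arc determines the second branch, which describes a relaxation that was never measured.

## 3 Methodology

We first state when Example 1 extends to a network with latent variables (§3.1), and then what the data identify (§3.2).

### 3.1 Separating regulation, confounding and selection by dose response

**Assumption 3.1 (Selection reaches the network).** The graph $\mathcal G$ is connected when directions are ignored, and every variable has a directed path to $\mathcal S$.

**Assumption 3.2 (No gene hides a variable).** For each gene $i$, every other variable has a directed path to $O_i\cup\mathcal S$ that avoids $i$. Paths of length zero count.

With the default readout, Assumption 3.2 concerns only latent variables. Each must reach, through latent variables alone, either two distinct genes or a selection vertex. Every latent confounder satisfies this. No pure children, sparsity or acyclicity are required.

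A subspace *generates* under an operator if the whole space is the only invariant subspace containing it.

**Definition 3.3 (Regular model).** A model is *regular* if the following hold. The first two conditions are required for every perturbation, with $R=R_{ia}$ and $\Pi=\Pi_{ia}$.

- **(R1)** The polynomial $\det(\lambda I-A+\theta\Pi)$ is irreducible in $\mathbb C[\lambda,\theta]$.
- **(R2)** The space $\mathcal F_{O_i}$ generates under $A-\theta\Pi$ for every $\theta\in\mathbb C$, and under $A_\infty=RAR+\Pi A\Pi$.
- **(R3)** The constants generate under $A$.
- **(R4)** For every $v$ and $a\ne b$, the map $y\mapsto c_v(a,b\mid y)\,c_v(b,a\mid y)$ is injective. For every $S$, we have $g\notin\sum_{v\in\mathrm{pa}(S)}\mathcal F_{V\setminus\{v\}}$.

Regularity plays the role of faithfulness, and it has the same justification.

**Theorem 3.4 (Regularity is generic).** *Fix a graph and any level sets. If Assumptions 3.1 and 3.2 hold, the model is regular for all parameters outside the zero set of a nonzero polynomial. If either assumption fails, no parameter value is regular.*

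On these graphs, invariance tests carry no structural information.

**Proposition 3.5 (No invariance survives).** *In a regular model, fix a perturbation and events $\emptyset\ne E\subsetneq E'\subseteq\Omega$. Then $p_\theta(E\mid E')=p_0(E\mid E')$ for at most $N(N-1)$ doses.*

Thus, at almost every dose, each gene responds to every other gene, whichever of the remaining genes are conditioned on. GISL associates this pattern with selection. Under sustained selection it occurs for every pair, whatever connects the two genes.

### 3.2 Identifiability result

Let $W$ consist of the genes and all their ancestors.

**Theorem 3.6 (Identifiability).** *Let $\mathsf M$ be a regular model with $N$ states. Let $\mathsf M'$ be any model with the same genes and gene levels, and with $N'$ states. Suppose their data agree at $2NN'$ distinct doses of each perturbation.*

*(a) We have $N'\ge N$. If $N'=N$, the efficiencies agree. The growth rate and the joint law of the genes then agree under every combination of perturbations, at all doses.*

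*(b) If $\mathsf M'$ is regular, then $N'=N$. After renaming latent variables and their levels, the two models have the same set $W$, the same edges within $W$, and the same rates $c_v$ for all $v\in W$. A nonempty subset of $W$ has a common selection child in one graph if and only if it has one in the other. In particular, the regulatory edges, confounded pairs and selection pairs coincide.*

*(c) If, in addition, $W=V$, then $A'=A$ and $g'=g$ after this renaming.*

**Remark 3.7.** The proof has three steps.

1. The growth rates determine the polynomial in (R1). Its degree is the number of cell states, latent ones included.
2. The snapshots extend to every branch of its curve. This determines $A$ and the resets up to one common change of basis.
3. The resets force that change of basis to respect the genes. Switching a variable away from a level and back then exposes its parents, one layer at a time.

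Complete proofs are in Appendices C and D.

Theorem 3.6 allows any choice of doses. Far fewer suffice when they are chosen at random, by a dimension argument in the style of Sontag [10].

**Corollary 3.8.** *Fix a regular model $\mathsf M$ and an integer $d$. For almost every choice of $d+1$ positive doses, the conclusions of Theorem 3.6 hold for every $\mathsf M'$ that has at most $d$ real parameters and matches the data at those doses.*

With bounded in-degrees and level sets, a model has $O(|V|+|\mathcal S|)$ parameters.

## 4 Consequences and boundary cases

**Regulation together with selection.** Start from $X_1\to S\leftarrow X_2$. Add any subset of $X_1\to X_2$, $X_2\to X_1$ and $X_1\leftarrow L\to X_2$. All eight graphs satisfy both assumptions. Regular models on two different ones therefore never have the same dose responses.

**Selection on a latent variable.** Take $X_1\to S_1\leftarrow L\to X_2\to S_2$. Perturbing $X_1$ moves $X_2$ by changing which levels of $L$ multiply. The data generically decide whether the edge $X_1\to X_2$ is also present, and they recover the fitness effect of $L$.

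**On-target readouts suffice.** Suppose both assumptions hold with the default readout and every gene has a selection child. Then they also hold with $O_i=\{i\}$. The network is generically identified from growth rates and the level distribution of the perturbed gene alone, although no two genes are ever measured together.

**Larger networks.** In an arbitrary graph, the functions of the ancestors of $\mathcal S$ form a subspace invariant under $A$ and all resets. On it, $A$ is a tensor sum over the connected components of the subgraph formed by $\mathcal S$ and its ancestors. Perturbations within one component therefore give the data of that component alone, up to a constant in the growth rate. Both theorems apply to each such component that contains a gene and satisfies Assumption 3.2.

**Latent variables downstream of the genes.** Part (c) needs its extra hypothesis. In $X\to L\to S$, let $T_0$ be a real operator on $\mathcal F_L$ close to the identity, with $T_0\mathbf 1=\mathbf 1$. Conjugating $A$ by $I\otimes T_0$ gives a model on the same graph with the same data and fitness $T_0g$.

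**Selection is needed.** Adding $X_1\to S\leftarrow X_2$ to the next graph makes it generically identifiable for every $h$.

**Proposition 4.1.** *Consider $X_1\leftarrow L\to X_2$ with binary genes, $h\ge94$ latent levels, known efficiencies and no selection. Almost every rate vector lies on a positive-dimensional manifold of rate vectors that have identical data at all doses.*

## 5 Conclusion and Discussion

Sustained selection removes the invariances on which constraint-based GRNI relies. It also ties the steady state algebraically to every other mode of the network. Graded single-gene perturbations then separate regulation, confounding and selection exactly, and recover the latent network behind the genes. Growth rates, which [1] uses to validate its output, are an essential input here. Limitations are stated in Appendix E.

## References

[1] G. Luo, H. Dai, L. Li, C. Gao, B. Sun, K. Zhang. Gene regulatory network inference in the presence of selection bias and latent confounders. NeurIPS 2025. arXiv:2501.10124.

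[2] G. Luo, L. Li, G. Chen, H. Dai, K. Zhang. Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. ICLR 2026. arXiv:2509.25800.

[3] X. Hou, K. Park, H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.

[4] H. Dai, Z. Tang, P. Spirtes, K. Zhang. Causal modeling of selection in evolution. ICML 2026. arXiv:2606.05689.

[5] C. Weinreb et al. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS* 115, 2018.

[6] S. Zhang, S. Maddu, X. Qiu, V. Chardès. Inferring stochastic dynamics with growth from cross-sectional data. NeurIPS 2025. arXiv:2505.13197.

[7] U. Nodelman, C. Shelton, D. Koller. Continuous time Bayesian networks. UAI 2002.

[8] J. Hermisson, O. Redner, H. Wagner, E. Baake. Mutation–selection balance: ancestry, load, and maximum principle. *Theor. Popul. Biol.* 62, 2002.

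[9] M. Jost et al. Titrating gene expression using libraries of systematically attenuated CRISPR guide RNAs. *Nat. Biotechnol.* 38, 2020.

[10] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[11] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976, Chapter II.

[12] R. Hammack, W. Imrich, S. Klavžar. *Handbook of Product Graphs*. CRC Press, 2011, Chapter 6.

[13] H. Dai et al. When selection meets intervention: additional complexities in causal discovery. ICLR 2025. arXiv:2503.07302.

[14] N. D. Nguyen, V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

[15] R. Schwank, M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

[16] S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

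[17] P. van Moerbeke, D. Mumford. The spectrum of difference operators and algebraic curves. *Acta Math.* 143, 1979.

[18] V. Vinnikov. Complete description of determinantal representations of smooth irreducible curves. *Linear Algebra Appl.* 125, 1989.

[19] R. Kalman. Mathematical description of linear dynamical systems. *SIAM J. Control* 1, 1963.

[20] P. Kienker. Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236, 1989.

[21] C. Bender, T. T. Wu. Anharmonic oscillator. *Phys. Rev.* 184, 1969.

[22] A. Sommese, J. Verschelde, C. Wampler. Symmetric functions applied to decomposing solution sets of polynomial systems. *SIAM J. Numer. Anal.* 40, 2002.

# Appendix

## A Concepts

*Generic* means outside the zero set of a nonzero polynomial. For $z\in\Omega_U$, the operator $D_z$ multiplies by the indicator of $\{\omega_U=z\}$. For one variable $v$ at level $a$ we write $D_{va}$. We use the following standard facts.

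- **Bézout.** An irreducible plane curve of degree $N$ meets the zero set of a polynomial of degree $r$ in at most $Nr$ points, unless its equation divides that polynomial.
- **Reducibility is closed.** The reducible homogeneous polynomials of a given degree form an algebraic set.
- **Chevalley.** Projections of complex algebraic sets are constructible. A constructible subset of $\mathbb C^d$ that misses a Euclidean ball lies in a proper algebraic subset.
- **Eigenvalue perturbation [11].** If $A$ has distinct eigenvalues $\lambda_k$ and $E$ is written in an eigenbasis of $A$, the derivatives of $\lambda_k(A+\epsilon E)$ at zero are
$$\dot\lambda_k=E_{kk},\qquad\ddot\lambda_k=2\sum_{l\ne k}\frac{E_{kl}E_{lk}}{\lambda_k-\lambda_l}.\tag{2}$$
Near a semisimple double eigenvalue $\lambda_*$, the two perturbed eigenvalues are those of a holomorphic $2\times2$ matrix. To first order, this matrix is $\lambda_*I$ plus the compression of the perturbation to the eigenspace.
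- **Hamming graphs [12].** On a product of finite sets of size at least two, join points that differ in exactly one coordinate. Every isomorphism between two such graphs is a bijection of coordinates together with a relabeling of each coordinate.

## B Related work

**Causal discovery under selection.** Selection may precede the intervention [13] or follow it [1, 2, 3]. Hou, Park and Li [3] identify a maximal ancestral graph from one intervention per observed variable. Such a graph summarizes the latent and selection variables without recovering them.

The closest work on repeated selection is [4]. It assumes that all traits are observed and that each has its own heritable factor, and it uses conditional independence. Our model uses continuous-time regulation and allows shared, interacting latent variables. It requires dose responses, and neither model contains the other.

**Dynamics from snapshots.** Obstacles to separating drift from growth are described in [5, 6]. Nguyen and Malysheva [14] identify both from sufficiently many generic Gaussian time slices. Steady-state identification results for diffusions include [15, 16]. We know of no earlier result that recovers a latent network and its fitness function from steady states.

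**Sources of the techniques.** The correspondence between matrix families and eigenvector line bundles on spectral curves is classical [17, 18]. Lemma D.2 is an elementary variant for a partly observed eigenvector, and it allows singular curves. Its generating condition comes from realization theory [19]. Ambiguity up to a change of basis is familiar from aggregated Markov models [20]. Viewing eigenvalues as branches of one function goes back at least to [21], and Lemma C.1(iii) uses the trace test [22].

## C Understanding the eigenvalues of a selected network

Let $\mathcal P$ be a complex linear space of square matrices of size at least two. Let $\mathcal P^\circ$ consist of its members with distinct eigenvalues. If nonempty, $\mathcal P^\circ$ is connected, being the complement of a hypersurface.

Call $\mathcal P$ *full* if $\mathcal P^\circ\neq\emptyset$ and continuation along loops in $\mathcal P^\circ$ produces every permutation of the eigenvalues. A space with a full subspace is full. The space of all matrices is full, as companion matrices show.

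Call a matrix $E$, not necessarily in $\mathcal P$, *active* on $\mathcal P$ if some $\ddot\lambda_k$ in (2) is nonzero at some $A\in\mathcal P^\circ$.

**Lemma C.1.** *Let $\mathcal P$ be full and $E$ active. Label the eigenvalues on a small ball in $\mathcal P^\circ$.*

*(i) If $\sum_k\alpha_k\lambda_k\equiv0$ on the ball and $\sum_k\alpha_k=0$, then all $\alpha_k=0$.*

*(ii) For all $k\ne l$, we have $E_{kl}E_{lk}\not\equiv0$ on the ball.*

*(iii) For generic $A\in\mathcal P$, the polynomial $\det(\lambda I-A-\theta E)$ is irreducible.*

*Proof.* By analytic continuation, each identity below remains true on the ball when its labels are permuted. By connectedness, the $\ddot\lambda_k$ do not all vanish identically there.

(i) Swap labels $k,l$ and subtract. This gives $(\alpha_k-\alpha_l)(\lambda_k-\lambda_l)\equiv0$. The $\alpha_k$ are therefore equal, and hence zero.

(ii) If one product vanished identically, all would, and (2) would contradict activity.

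(iii) Homogenizing shows that the reducible cases form an algebraic subset of $\mathcal P$. Suppose this subset is all of $\mathcal P$. The determinant is monic in $\lambda$, and its total degree equals its degree in $\lambda$. Its factors can be normalized to have the same properties. The sum of the roots of a factor is thus affine in $\theta$.

So each $A$ in the ball has a nonempty proper label set $J$ with $\sum_{k\in J}\ddot\lambda_k=0$. There are finitely many such sets, so one works on the whole ball. Swapping any $k\in J$ with any $l\notin J$ gives $\ddot\lambda_k\equiv\ddot\lambda_l$. All these functions are equal, hence zero, a contradiction. ∎

Call a pair of matrices $(H,F)$ *separated* if two conditions hold. First, the differences $\mu_k-\mu_l$ ($k\ne l$) of the eigenvalues of $H$ are nonzero and pairwise distinct. Second, $F_{kl}F_{lk}\ne0$ for all $k\ne l$ in an eigenbasis of $H$.

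**Lemma C.2 (Gluing).** *Let $\mathcal P_1$ be full, of size $n$, and let $E$ be active on it. Let $(H,F)$ be separated, of size $m\ge2$. If $n=m=2$, assume also that $\mathcal P_1$ contains all matrices and that $F_{11}\ne F_{22}$. Then*
$$\mathcal P=\{A\otimes I+t\,I\otimes H+\epsilon\,E\otimes F:\ A\in\mathcal P_1,\ t,\epsilon\in\mathbb C\}$$
*is full.*

*Proof.* At $\epsilon=0$ the eigenvalues are $\lambda_r+t\mu_k$, labeled $(r,k)$. For $A\in\mathcal P_1^\circ$ and $t\ne0$, two labels $(r,k)$ and $(s,l)$ collide exactly when $r\ne s$, $k\ne l$ and
$$t=\frac{\lambda_r-\lambda_s}{\mu_l-\mu_k}.$$
If two such collision values agree identically in $A$, Lemma C.1(i) forces the same pair $\{r,s\}$. Separation then forces the same pair of labels. We can therefore fix $A$ so that distinct pairs have distinct collision values and, by Lemma C.1(ii), all $E_{rs}E_{sr}\ne0$.

Near one collision value $t_*$, put $\tau=t-t_*$. The squared difference of the two colliding eigenvalues is holomorphic and equals
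$$\delta(\tau,\epsilon)=\big((\mu_k-\mu_l)\tau+\gamma\epsilon\big)^2+4E_{rs}E_{sr}F_{kl}F_{lk}\,\epsilon^2+O\big(|(\tau,\epsilon)|^3\big)$$
for some constant $\gamma$. As $\epsilon\to0$, the function $\epsilon^{-2}\delta(\epsilon\sigma,\epsilon)$ tends locally uniformly to a quadratic in $\sigma$ with two simple roots. So for small $\epsilon\ne0$, the function $\delta(\cdot,\epsilon)$ has a simple zero near $0$.

A small loop around this zero exchanges the two eigenvalues and fixes all others. Join it to $\epsilon=0$ within a neighborhood of $(t_*,0)$. On $\epsilon=0$ the labels are single-valued in $t$. The monodromy group therefore contains every transposition of $(r,k)$ and $(s,l)$ with $r\ne s$ and $k\ne l$.

If $n\ge3$ or $m\ge3$, these transpositions form a connected graph on the labels, so they generate the symmetric group.

If $n=m=2$, they are the transpositions within the blocks $\{11,22\}$ and $\{12,21\}$. If some monodromy element does not preserve this partition, conjugation gives a transposition across the blocks, and we are done. Otherwise
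$$\Delta=(\lambda_{11}+\lambda_{22}-\lambda_{12}-\lambda_{21})^2$$
is single-valued on $\mathcal P^\circ$, and it is bounded by a constant times the squared matrix norm. By Riemann's extension theorem and Liouville's theorem, $\Delta$ is a polynomial of degree at most two. Its $\epsilon^2$ coefficient is thus independent of $A$.

By (2), that coefficient is $(E_{11}-E_{22})^2(F_{11}-F_{22})^2$. But $E$ is not scalar and the eigenbasis of $A$ is arbitrary, so $E_{11}-E_{22}$ takes every complex value. This is a contradiction. ∎

For $U\subseteq V$, let $\mathcal P(U)$ be the space of operators (1) on $\mathcal F_U$ for the graph with all other variables deleted. Here rates and fitness terms may be arbitrary *complex* numbers. Call $U$ *rooted* if each of its variables has a directed path within $U$ to a parent of a selection vertex.

**Lemma C.3.** *If $U$ is rooted and $\mathcal P(U)$ is full, then $\Pi_{va}$ and $D_{va}$ are active on $\mathcal P(U)$ for all $v\in U$ and $a\in\Omega_v$.*

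*Proof.* If $E$ is inactive, the second derivative of the Perron root along $E$ vanishes at every real model with positive rates. This follows from density of $\mathcal P(U)^\circ$ among such models and from continuity.

For $D_{va}$, take $g=0$ and let each variable redraw its level uniformly at rate one. The second derivative is $2m_v^{-1}(1-m_v^{-1})>0$.

For $\Pi_{va}$, inactivity would make the Perron root of $A-\theta\Pi_{va}$ affine for $\theta\ge0$. This root equals $p_\theta g$, so it is bounded and would be constant. We give a model where it is not.

Choose a path $v=v_0\to\dots\to v_r$ in $U$ ending at a parent of a selection vertex. Choose levels $a_0=a,a_1,\dots,a_r$, and let $d_k$ indicate that $v_k$ is at level $a_k$. Let every variable redraw its level at rate one from a positive law. For $v_k$ with $k\ge1$, this law gives $a_k$ probability $(1+d_{k-1})/3$. All other laws are uniform. With $g=0$, stationarity gives
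$$p_\theta d_0=\frac{m_v^{-1}+\theta}{1+\theta},\qquad p_\theta d_k=\frac{1+p_\theta d_{k-1}}3.$$
Hence $p_1d_r>p_0d_r$. By continuity this persists for $g=\epsilon d_r$ with small $\epsilon>0$. Then $\lambda(1)>\lambda(0)$. ∎

**Proposition C.4.** *Under Assumption 3.1, $\mathcal P(V)$ is full. For generic $A\in\mathcal P(V)$, every polynomial $\det(\lambda I-A+\theta\Pi_{va})$ is irreducible, and the constants generate under $A$.*

*Proof.* First, any single variable $u$ with a level $b$ admits a separated pair $(H,D_{ub})$ with $H\in\mathcal P(\{u\})$. Complete $\mathbf 1$ to a generic basis of $\mathcal F_u$. Every basis vector is nonzero at $b$. Every coordinate of the indicator of $b$ is nonzero, because that indicator is not constant. So all entries of $D_{ub}$ in this basis are nonzero. If $m_u=2$, its two diagonal entries are also generically different. Give the $k$th basis vector the eigenvalue $2^k-2$. Then $H\mathbf 1=0$, and every operator on $\mathcal F_u$ that kills constants belongs to $\mathcal P(\{u\})$.

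Call $U$ *good* if it is rooted and $\mathcal P(U)$ is full. A single parent of a selection vertex is good, since its space contains all matrices.

Let $U_1$ be good, and let the disjoint set $U_2$ be good or a single variable. Suppose $v\in U_1$ and $u\in U_2$ satisfy $u\to v$ or share a selection child. We claim that $U_1\cup U_2$ is good. It is rooted. Its space contains $\mathcal P(U_1)\otimes I$ and $I\otimes\mathcal P(U_2)$. It also contains $\Pi_{va}\otimes D_{ub}$ in the first case, and $D_{va}\otimes D_{ub}$ in the second.

The first factor is active by Lemma C.3. A separated pair $(H,D_{ub})$ in $U_2$ exists by the first paragraph, or by Lemmas C.1 and C.3. If both spaces have size two, both sets are single variables and the extra hypotheses of Lemma C.2 hold. That lemma proves the claim.

Now let each variable without a selection child choose a child nearer to $\mathcal S$. This partitions $V$ into trees whose roots have selection children. Adding variables one at a time from the root shows that each tree is good. Since $\mathcal G$ is connected, the claim merges the trees until only $V$ remains.

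Irreducibility follows from Lemmas C.1(iii) and C.3. It implies that $A-\theta\Pi_{va}$ has no nonzero proper invariant subspace over $\mathbb C(\theta)$. So the constants generate under this operator for some value of $\theta$. The operator lies in $\mathcal P(V)$, and generation is the nonvanishing of a determinant. It therefore holds generically. ∎

## D Proof

### D.1 Proof of Theorem 3.4

**Lemma D.1.** *Under Assumption 3.2, condition (R2) holds for generic $A\in\mathcal P(V)$.*

*Proof.* Fix $(i,a)$. We construct one operator satisfying (R2) and then show that (R2) is an open condition.

*One tree.* Delete $i$. Call a remaining variable a root if it lies in $O_i$ or has a selection child. Every other variable chooses a child nearer to the roots, which partitions $V\setminus\{i\}$ into trees. For a tree $Y$ with root $j$, let $\mathcal K_Y$ be the constants if $j$ has a selection child, and $\mathcal F_j$ otherwise.

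We claim that some $H_Y\in\mathcal P(Y)$ has distinct eigenvalues and has no left eigenvector annihilating $\mathcal K_Y$. If $j$ has a selection child, this follows from Proposition C.4. If $Y=\{j\}$ and $\mathcal K_Y=\mathcal F_j$, any member with distinct eigenvalues works.

Otherwise put $U=Y\setminus\{j\}$, and apply Proposition C.4 to the tree with $j$ turned into a selection vertex. We obtain an operator $Q+w$ on $\mathcal F_U$ with distinct eigenvalues, under which the constants generate. Here $Q$ is its rate part and $w$ is a function of the parents of $j$. By genericity we may assume that $Q$ also has distinct eigenvalues, since suitably scaled independent variables give such a $Q$.

Fix a level $b_0$ of $j$, and let $e_b$ indicate level $b$. For $\psi\in\mathcal F_U$, $b\ne b_0$ and generic numbers $t_b$, define
$$H_Y\psi=Q\psi,\qquad H_Y(e_b\psi)=\psi+e_b(Q+w+t_b)\psi.$$
The difference $H_Y-I\otimes Q$ moves only $j$, kills functions that do not depend on $j$, and depends on $U$ only through $w$. Hence $H_Y\in\mathcal P(Y)$. It is block triangular and has distinct eigenvalues.

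Let $\nu$ be a left eigenvector with eigenvalue $\zeta$. Put $\nu_0\psi=\nu\psi$ and $\nu_b\psi=\nu(e_b\psi)$. Then
$$\nu_0Q=\zeta\nu_0,\qquad\nu_b(\zeta-t_b-Q-w)=\nu_0.$$
If $\nu_0=0$, some $\nu_b$ is a left eigenvector of $Q+w$, and so $\nu e_b=\nu_b\mathbf 1\ne0$. If $\nu_0\ne0$, then
$$\nu e_b=\nu_0(\zeta-t_b-Q-w)^{-1}\mathbf 1.$$
This is a nonzero rational function of $t_b$, because the numbers $\nu_0(Q+w)^k\mathbf 1$ are not all zero. There are finitely many pairs $(\zeta,\nu_0)$ up to scaling, so generic $t_b$ works for all of them. This proves the claim.

*A witness.* Let $H$ be the tensor sum of generic multiples of the $H_Y$. Its eigenvalues are distinct and its left eigenvectors are products. None annihilates $\bigotimes_Y\mathcal K_Y\subseteq\mathcal F_{O_i\setminus\{i\}}$. The annihilator of a proper invariant subspace contains a left eigenvector, so $\mathcal F_{O_i\setminus\{i\}}$ generates under $H$.

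Take $A=I\otimes H$ on $\mathcal F_i\otimes\mathcal F_{V\setminus\{i\}}$, with $H=0$ if $V=\{i\}$. Then $A_\infty=A$. For any $\theta$, an $(A-\theta\Pi)$-invariant subspace containing $\mathcal F_i\otimes\mathcal K$ also contains $\mathcal F_i\otimes H\mathcal K$. Thus $A$ satisfies (R2).

*Openness.* Suppose $A_k\to A$ and each $A_k$ violates (R2), with a proper invariant subspace $\mathcal E_k\supseteq\mathcal F_{O_i}$. Along a subsequence, $\mathcal E_k$ converges in a Grassmannian to a proper subspace $\mathcal E\supseteq\mathcal F_{O_i}$.

If infinitely many violations occur under $(A_k)_\infty$, or at bounded values $\theta_k$, then passing to the limit shows that $A$ violates (R2). Otherwise $|\theta_k|\to\infty$. With $M_k=A_k-\theta_k\Pi$,
$$M_k/\theta_k\to-\Pi,\qquad M_k+M_k^2/\theta_k\to RAR-\Pi A\Pi.$$
So $\mathcal E$ is invariant under both limits, and hence under $(I-2\Pi)(RAR-\Pi A\Pi)=A_\infty$. Again $A$ violates (R2).

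The violating set is therefore closed, and it misses a ball around the witness. It is constructible, being a projection of rank conditions in $(A,\theta)$ together with a rank condition on $A_\infty$. It thus lies in a proper algebraic subset. ∎

Under both assumptions, Proposition C.4 and Lemma D.1 give (R1)–(R3) generically. The rate conditions in (R4) are nontrivial polynomial inequations. So is the fitness condition: the indicator of one configuration of $\mathrm{pa}(S)$ has a nonzero mixed difference in those variables, whereas members of $\sum_{v\in\mathrm{pa}(S)}\mathcal F_{V\setminus\{v\}}$ do not. Complex parameters map linearly onto $\mathcal P(V)$, and a nonzero polynomial cannot vanish on an open set of real parameters. This proves the first assertion.

For the converse, there are three cases.

- If some variable is not an ancestor of $\mathcal S$, the functions of the ancestors of $\mathcal S$ form a nonzero proper subspace invariant under $A$ and $\Pi$. So (R1) fails.
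- If $\mathcal G$ is disconnected, multiply the functions on the component of $i$ by one eigenvector of the remaining components. This gives another such subspace.
- If Assumption 3.2 fails at $i$, let $U$ consist of the variables that do have the required path. The parents of $U$ and of $\mathcal S$ lie in $U\cup\{i\}$, so $RAR$ preserves $\mathcal F_U$. Then $\mathcal F_U\oplus\ker R$ is a proper $A_\infty$-invariant subspace containing $\mathcal F_{O_i}$, and (R2) fails. ∎

### D.2 Recovering the operator from one dose response

Primes denote objects of $\mathsf M'$. Functions of the genes are regarded as members of both $\mathcal F$ and $\mathcal F'$.

**Lemma D.2.** *Suppose $\mathsf M$ satisfies (R1) and (R2) for $(i,a)$, and the two models have the same data at $2NN'$ distinct doses of this perturbation. Then $N'\ge N$. If $N'=N$, then $\eta_{ia}=\eta'_{ia}$, and there is an invertible linear map $T:\mathcal F\to\mathcal F'$ with*
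$$TA=A'T,\qquad TR=R'T,\qquad T\phi=\phi\quad\text{for all }\phi\in\mathcal F_{O_i}.$$

*Proof.* **The curve.** Put $M=A-\eta\theta\Pi$ and $f=\det(\lambda I-M)$, and define $M'$ and $f'$ likewise. The two polynomials have more than $NN'$ common zeros. By (R1) and Bézout, $f$ divides $f'$, so $N'\ge N$.

Suppose $N'=N$. Then $f=f'$, as both are monic in $\lambda$. The top-degree part of $f$ is
$$\lambda^{N/m_i}(\lambda+\eta\theta)^{N-N/m_i}.$$
Hence $\eta=\eta'$. Rescale $\theta$ so that both equal one.

**The eigenvectors.** By Gauss's lemma, $K=\mathbb C(\theta)[\lambda]/(f)$ is a field of degree $N$ over $\mathbb C(\theta)$. Let
$$q=\mathbf 1^\top\operatorname{adj}(\lambda I-M).$$
Its entries have degree at most $N-1$, and $qM=\lambda q$ in $K^N$. At the Perron root, $q$ is a positive multiple of $p_\theta$. So $q\mathbf 1\ne0$ in $K$, and we may put $P=q/(q\mathbf 1)$.

The $\mathbb C(\theta)$-span of the entries of $P$ is nonzero and closed under multiplication by $\lambda$. It is an ideal of the field $K$, so it equals $K$. Thus
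$$\text{the entries of }P\text{ form a basis of }K\text{ over }\mathbb C(\theta).\tag{3}$$
The same holds for $P'$. Therefore $P=P'T$ for an invertible matrix $T$ over $\mathbb C(\theta)$.

For $\phi\in\mathcal F_{O_i}$, the polynomial $(q\phi)(q'\mathbf 1)-(q'\phi)(q\mathbf 1)$ has degree at most $2N-2$. It vanishes at $2N^2$ points of the curve, so it is zero in $K$. Hence $P'T\phi=P'\phi$. Also $P'TM=\lambda P=P'M'T$. Applying (3) to $P'$ gives
$$T\phi=\phi,\qquad TM=M'T.\tag{4}$$

**No finite poles.** By (4), $TM^k\phi=M'^k\phi$ for all $k\ge0$ and $\phi\in\mathcal F_{O_i}$. At any $\theta_0\in\mathbb C$, (R2) supplies $N$ of the vectors $M^k\phi$ that form a basis. Solving for $T$ with these vectors shows that $T$ has no pole at $\theta_0$. So $T=\sum_{k=0}^rT_k\theta^k$ with $T_r\ne0$.

**No pole at infinity.** Suppose $r\ge1$. Comparing coefficients in (4) gives $T_r\mathcal F_{O_i}=0$ and
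$$T_r\Pi=\Pi'T_r,\qquad T_rA-A'T_r=T_{r-1}\Pi-\Pi'T_{r-1}.$$
Multiply the second equation by $R'$ on the left and $R$ on the right. Do the same with $\Pi'$ and $\Pi$. The right side vanishes both times. Adding the results and using the first equation gives
$$T_rA_\infty=A'_\infty T_r.$$
So $\ker T_r$ is $A_\infty$-invariant and contains $\mathcal F_{O_i}$. By (R2), $T_r=0$, a contradiction. Hence $T$ is constant, and (4) proves the lemma. ∎

### D.3 Proof of Theorem 3.6

Lemma D.2 gives $N'\ge N$. If both models are regular, symmetry gives equality. Assume from now on that $N'=N$.

**One change of basis.** Each perturbation gives a map $T$ with $TA^k\mathbf 1=A'^k\mathbf 1$ for all $k$. By (R3) these maps coincide. So one invertible $T$ fixes $\mathbf 1$ and intertwines $A$ and all gene resets with their primed versions.

For $x\in\Omega_{\mathcal X}$, the product $R_x=\prod_iR_{ix_i}$ sends $\phi$ to $\phi(x,\cdot)\in\mathcal F_{\mathcal L}$. Since $TR_x=R'_xT$, the map $T$ restricts to an isomorphism $T_0:\mathcal F_{\mathcal L}\to\mathcal F_{\mathcal L'}$, and $(T\phi)(x,\cdot)=T_0\phi(x,\cdot)$. That is,
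$$T=I\otimes T_0,\qquad T_0\mathbf 1=\mathbf 1.\tag{5}$$

**Part (a).** The map $T$ conjugates the two operators under any combination of perturbations. Their Perron roots agree, and their normalized left eigenvectors satisfy $p=p'T$. By (5), $T$ fixes every function of the genes. The laws of the genes therefore agree.

**Latent variables.** Now let both models be regular. Suppose a set $U\supseteq\mathcal X$ has been matched with a set of variables of $\mathsf M'$, levels included, so that
$$TD_z=D_zT\qquad(z\in\Omega_U).\tag{6}$$
By (5), this holds for $U=\mathcal X$. Let $U^+$ and $U'^+$ consist of $U$ and its parents in the respective graphs.

If $z,\tilde z\in\Omega_U$ differ only at $v$, then $D_zAD_{\tilde z}AD_z$ is multiplication by
$$\mathbf 1\{\omega_U=z\}\;c_v(z_v,\tilde z_v\mid\omega_{\mathrm{pa}(v)})\;c_v(\tilde z_v,z_v\mid\omega_{\mathrm{pa}(v)}).$$
These functions, together with the indicators of the $z$, depend only on $\omega_{U^+}$. By (R4) they separate the points of $\Omega_{U^+}$. They therefore generate the algebra of all functions on that set. The same holds in $\mathsf M'$.

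Conjugation by $T$ carries one list of generators to the other, so it is an isomorphism of these algebras. It maps minimal idempotents to minimal idempotents. Hence there is a bijection $\sigma:\Omega_{U^+}\to\Omega_{U'^+}$ with $TD_y=D_{\sigma(y)}T$. By (6), $\sigma$ preserves the coordinates in $U$.

For $y\ne\tilde y$, positivity of the rates shows that $D_yAD_{\tilde y}\ne0$ exactly when $y$ and $\tilde y$ differ in one coordinate. So $\sigma$ is an isomorphism of Hamming graphs. It is therefore a renaming of variables and levels that extends the existing matching. After this renaming, (6) holds for $U^+$. Iterating matches the ancestors of the genes in the two graphs and gives (6) for $U=W$.

**Regulatory relations and confounders.** By (6), $T$ is block diagonal with blocks $T_z$, $z\in\Omega_W$, and each block fixes $\mathbf 1$. The rates of variables in $W$ depend only on $W$. For adjacent $z,\tilde z$, the corresponding block of $TA=A'T$ thus reads
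$$c\,T_z=c'\,T_{\tilde z},$$
where the positive scalars $c,c'$ are the rates from $z$ to $\tilde z$. Applying both sides to $\mathbf 1$ gives $c=c'$, and then $T_z=T_{\tilde z}$. So all rates in $W$ agree, and $T=I_W\otimes T_*$. By (R4), the parents of a variable are exactly the other variables on which its rates depend. The edges within $W$ agree as well.

**Selection.** We have $g'=A'\mathbf 1=TA\mathbf 1=Tg$. By (R4), a nonempty set $U$ has a common selection child if and only if
$$g\notin\sum_{v\in U}\mathcal F_{V\setminus\{v\}}.$$
For $U\subseteq W$, the map $I_W\otimes T_*$ carries this subspace onto its primed version. This proves (b).

If $W=V$, then $N'=N$ leaves no further variables in $\mathsf M'$. So $T=I$, which proves (c). ∎

### D.4 Remaining proofs

**Proposition 3.5.** Put $\phi=\mathbf 1_E-p_0(E\mid E')\mathbf 1_{E'}$, which is nonzero. By (3), $f$ does not divide $q\phi$. This polynomial has degree at most $N-1$, so Bézout allows at most $N(N-1)$ doses with $p_\theta\phi=0$. ∎

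**Corollary 3.8.** Fix a competing graph and level sets, with parameter vector $\xi$ of dimension at most $d$. The data are semialgebraic and real analytic in $(\xi,\theta)$. If $\xi$ does not match $\mathsf M$ at all positive doses, it matches at only finitely many.

Consider the tuples $(\xi,\theta_1,\dots,\theta_{d+1})$ in which such a $\xi$ matches at every $\theta_k$. They form a semialgebraic set of dimension at most $d$, so their projection to $\mathbb R^{d+1}$ is null. Take the union over the countably many competing graphs and level sets. Outside this null set, matching at the chosen doses implies matching at all positive doses, and Theorem 3.6 applies. ∎

**Proposition 4.1.** Here $\lambda\equiv0$ and $N=4h$. Each snapshot probability is $q\phi/q\mathbf 1$ evaluated at $\lambda=0$. This is a ratio of polynomials in $\theta$ of degree below $N$, so it is determined by its values at $2N$ fixed doses.

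There are four perturbations and three free probabilities per snapshot. All data are thus determined by $96h$ rational functions of the rates. The number of rates is $h(h-1)+4h>96h$. A rational map has locally constant rank almost everywhere, and the constant rank theorem gives the stated manifolds. ∎

## E Discussion

**Limitations.** The results concern exact population data in a finite-state model. They give no sample complexity or efficient estimator, and we report no experiments. The proof continues an algebraic function away from the observed doses, which may be badly conditioned when selection is weak or the latent state space is large.

We assume that the reset rate is proportional to the dose and that each gene can be pushed toward each of its levels. The model also differs from the one-shot filter of [1], so the theorems do not refine the equivalence classes of that model.

**Are the graphical assumptions necessary?** They are necessary and sufficient for regularity. We do not claim that they are necessary for identifiability. In particular, we leave open the case of a latent variable that influences fitness and the readout only through a single gene.
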